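# The Exact Power of Generalized Dynamic Identification by Enumeration Characterized by Benchmarks with Two and Three Values

Claude

*Autonomous unpublished manuscript*

## Foreword

Jantke, Drefahl and Arnold [JDA 2018] study learners that identify recursive functions by enumeration in dynamically generated spaces of possibly partial hypotheses. Their main separation is a class that is learnable with two newly generated spaces on the standard ordering of data, but is not consistently learnable on arbitrary orderings.

This report obtains the separation with no new space at all, with $\{0,1\}$-valued functions, and for every computable ordering for which such a separation is possible. It then decides every inclusion among their three hierarchies. For the two hierarchies with partial hypotheses, the number of new spaces and the number of changes of the space, both counted per presentation, may be bounded independently. The classification is given for every range of at least two function values. It has one form for two values and another for three or more.

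## 1 Introduction

An adaptive system has to form hypotheses about its user from incomplete observations. The simplest way to do so is Gold's identification by enumeration [Gol 1967], which returns the first hypothesis in a list that fits the data. In the dynamic variant of [ADF⁺ 2017], a generator may replace the list while learning is under way. The generalized variant of [JDA 2018] also admits partial hypotheses, as long as the search never gets stuck on one.

Allowing $k$ new lists gives three hierarchies: $NUM^k$ for total hypotheses, $NUM^k_{part}$ for partial hypotheses on the standard ordering, and $NUM^k_{Xpart}$ for partial hypotheses on arbitrary orderings. Their unbounded versions are the classical families $TOTAL$, $CONS$ and $CONS^{arb}$. The hierarchies and several relations between them are announced in [JDA 2018], with proofs for selected cases. The question treated here is exactly when one of these resources can replace another.

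## 2 Characteristics of the Contribution

First, the separation $NUM^2_{part}\not\subseteq CONS^{arb}$ of [JDA 2018, section 7.2] is made optimal. A single $\{0,1\}$-valued class in $NUM^0_{part}$ is consistently learnable on a computable ordering only if every class in $CONS$ is (Theorem 1).

Second, all inclusions are determined (Theorem 2). For unrestricted function values, the result contains the chains of proper inclusions

$$NUM\subset NUM^0_{Xpart}\subset TOTAL\subset NUM^1_{Xpart}\subset NUM^2_{Xpart}\subset\dots\subset CONS^{arb},$$

$$TOTAL\subset NUM^0_{part}\subset NUM^1_{part}\subset\dots\subset CONS.$$

Moreover, $NUM^k_{Xpart}\subseteq NUM^l_{part}$ holds exactly if $k\le l$. Thus one space of partial hypotheses covers the whole hierarchy $NUM^k$ on the standard ordering, and two spaces cover it on arbitrary orderings. The latter saving disappears under any finite bound on the number of changes.

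Third, three function values suffice for all these separations. For $\{0,1\}$-valued functions, both generalized hierarchies collapse:

$$NUM^0_{Xpart}\subset NUM^1_{Xpart}=TOTAL=CONS^{arb}\subset NUM^0_{part}=CONS.$$

## 3 Concepts of Inductive Inference

### 3.1 Notions and Notations

Let $\varphi$ be a Gödel numbering [Rj 1967], and let $\langle\dots\rangle$ be an effective coding of tuples. A function is *binary* if its values lie in $\{0,1\}$. It has *finite support* if it is total and almost everywhere $0$.

*Data* are finite sequences of observations $(x,y)$ taken from the graph of a function. The empty sequence is $\varepsilon$, and $\circ$ is concatenation. A string $u$ of numbers is identified with the data $(0,u(0)),\dots,(|u|-1,u(|u|-1))$. The prefix of $f$ of length $n$ is $f{\restriction}n$.

An *ordering* is a sequence $X=x_0,x_1,\dots$ in which every natural number occurs. It *presents* $f$ as $(x_0,f(x_0)),(x_1,f(x_1)),\dots$. The *standard ordering* is $0,1,2,\dots$. Any data from $f$ begin some presentation of $f$.

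A partial function $g$ *fits* $d$ if $g(x){\downarrow}=y$ for all $(x,y)$ in $d$. It *contradicts* $d$ if $g(x){\downarrow}\ne y$ for some $(x,y)$ in $d$. Otherwise it *stalls* on $d$. To contradict a function means to contradict some data from it.

### 3.2 Conventional Concepts

All target classes consist of total recursive functions. A partial recursive learner $\mathcal L$ learns $f$ on $X$ if it is defined on all nonempty initial parts of the presentation and its outputs converge to a program for $f$. It is *consistent* if each of these outputs computes a function that fits the data received.

$CONS^X$ is the family of classes that are consistently learnable on $X$. For the standard ordering we write $CONS$. In $CONS^{arb}$, one learner must work on all orderings. $TOTAL$ contains the classes learnable on the standard ordering by a learner whose hypotheses, on functions of the class, are all total. It is known that $TOTAL\subset CONS^{arb}\subset CONS$ [JB 1981]. See [ZZ 2008] for a survey.

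A class $C$ belongs to $NV'$ if there is a partial recursive *predictor* $\pi$ such that, for each $f\in C$, the value $\pi(f{\restriction}n)$ is defined for all $n$ and equals $f(n)$ for almost all $n$. This notion comes from the work of Bārzdiņš and his school on prediction; see [BF 1972], [CS 1983] and [CJN 1994].

### 3.3 Dynamic Identification by Enumeration

A *space* $H$ is given by an index of a total recursive function $h$. Its *members* are $H_i=\varphi_{h(i)}$. The space is *admissible* for $d$ if it has a member that does not contradict $d$, and the first such member fits $d$. This member is the *selected* one, and it can be found effectively. Admissibility restates conditions (iv.a–d) and (v) of [JDA 2018, section 6].

A partial recursive *generator* $\gamma$ *succeeds* on a presentation of $f$ if

- for every initial part $d$, including $\varepsilon$, the value $\gamma(d)$ is a space admissible for $d$, and
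- these values converge to a *final* space that has $f$ as a member.

The *new spaces* are the distinct values other than the default $\gamma(\varepsilon)$. A *change* occurs whenever two consecutive values differ. Returning to an earlier space therefore costs a change, but no new space.

The symbol $*$ means "finitely many" and exceeds every number. A *budget* is a pair $(s,m)$ with $s=m=0$ or $1\le s\le m\le *$. Other pairs of bounds reduce to these.

A class belongs to $NUM^{s,m}_{Xpart}$ if some generator succeeds on every presentation of each of its functions with at most $s$ new spaces and at most $m$ changes. $NUM^{s,m}_{part}$ is defined likewise for the standard ordering. $NUM^k$ requires success on the standard ordering with at most $k$ new spaces, where all spaces used have only total members.

For $k\ge1$, the families of [JDA 2018] are $NUM^k_{part}=NUM^{k,*}_{part}$ and $NUM^k_{Xpart}=NUM^{k,*}_{Xpart}$. Level $0$ corresponds to the budget $(0,0)$. Counting changes instead of spaces gives the budgets $(k,k)$. We count per presentation, following the verbal definition in that report. Its displayed formula counts over the whole class, a reading addressed at the end of section 5.3.

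We use the equalities $NUM^0=NUM$, $NUM^*=TOTAL$, $NUM^*_{Xpart}=CONS^{arb}$ and $NUM^*_{part}=CONS$ from [ADF⁺ 2017] and [JDA 2018].

**Lemma 1.** *If $\gamma$ succeeds on a presentation of $f$ with final space $H$, then the first member of $H$ that does not contradict $f$ equals $f$. It is selected from some point on.*

*Proof.* All sufficiently long initial parts contradict the earlier members. By admissibility, the member in question is selected for all these parts and fits them. ∎

**Lemma 2.** *If $H$ is admissible for $d$ and for $d\circ(x,y)$, then the member selected for $d$ is defined at $x$.*

*Proof.* Otherwise it would be the first member not contradicting $d\circ(x,y)$, and it would stall on these data. ∎

## 4 Generalized Dynamic Identification by Enumeration

### 4.1 The Results

A *jump* of an ordering is an index $n\ge1$ with $x_n\ge 2+\max_{i<n}x_i$.

**Theorem 1.** *There is a binary class $C_{pred}\in NUM^0_{part}$ such that, for every computable ordering $X$, the following are equivalent.*

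1. $C_{pred}\in CONS^X$.
2. *$X$ has only finitely many jumps.*
3. $CONS\subseteq CONS^X$.

In particular, swapping an infinite computable sequence of disjoint pairs of neighbours, however sparse, destroys consistent learnability of this class.

**Theorem 2.** *Let $2\le q\le\infty$, and restrict all families to classes of functions with values below $q$. Let $k,l\in\mathbb N\cup\{*\}$, and let $(s,m)$ and $(s',m')$ be budgets. The family of a row is included in the family of a column if and only if the stated condition holds.*

*For $q\ge3$, including the unrestricted case $q=\infty$:*

| $\subseteq$ | $NUM^l$ | $NUM^{s',m'}_{Xpart}$ | $NUM^{s',m'}_{part}$ |
|---|---|---|---|
| $NUM^k$ | $k\le l$ | $k\le s'$ or $m'=*$ | always |
| $NUM^{s,m}_{Xpart}$ | $m=0$ and $l=*$ | $s\le s'$ and $m\le m'$ | $s\le s'$ and $m\le m'$ |
| $NUM^{s,m}_{part}$ | never | never | $s\le s'$ and $m\le m'$ |

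*For $q=2$:*

| $\subseteq$ | $NUM^l$ | $NUM^{s',m'}_{Xpart}$ | $NUM^{s',m'}_{part}$ |
|---|---|---|---|
| $NUM^k$ | $k\le l$ | $k\le s'$ or $m'=*$ | always |
| $NUM^{s,m}_{Xpart}$ | $l=*$ | ($s\le s'$ and $m\le m'$) or $m'=*$ | always |
| $NUM^{s,m}_{part}$ | never | never | always |

The inclusions are proved next. The separations follow in section 5.

### 4.2 The Inclusions

The first argument adapts the classical correspondence between total predictors and enumerable classes [BF 1972].

**Proposition 3.** $TOTAL\subseteq NV'=NUM^0_{part}$.

*Proof.* A $TOTAL$ learner $\mathcal L$ yields the predictor $\pi(u)=\varphi_{\mathcal L(u)}(|u|)$, with $\pi(\varepsilon)=0$.

Suppose a single space $H$ succeeds on $C$. On input $u$, predict the value at $|u|$ of the member selected for $u$. On functions of $C$, this is always defined by Lemma 2 and almost always correct by Lemma 1.

Conversely, let $\pi$ be a predictor for $C$. For each string $u$, let $\psi_u$ begin with $u$ and continue by $\psi_u(x)=\pi(\psi_u{\restriction}x)$. If $\psi_u$ equals some $f\in C$ below $x$, then $\psi_u(x)$ is defined. Hence $\psi_u$ stalls on no prefix of $f$. Also, $\psi_u=f$ for every sufficiently long prefix $u$ of $f$. So the list of all $\psi_u$ succeeds on $C$. ∎

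**Proposition 4.** *For finite $k$, $NUM^k\subseteq NUM^{k,k}_{Xpart}$. Furthermore, $TOTAL\subseteq NUM^{1,*}_{Xpart}$.*

*Proof.* The first claim uses the conversion in [JDA 2018, section 5.3], with functions of finite support added. Let $\gamma$ witness $C\in NUM^k$. Given $d$, let $u$ be the longest string all of whose observations occur in $d$. From the *set* of spaces that $\gamma$ produces on prefixes of $u$, compute a space that interleaves them with all functions of finite support. This space is admissible, and it eventually contains the target. The set grows at most $k$ times.

For the second claim, let $\mathcal L$ be a $TOTAL$ learner for $C$. Let $u_0,u_1,\dots$ list the nonempty strings. Let $H_i$ equal $u_i$ below $|u_i|$ and $\varphi_{\mathcal L(u_i)}$ elsewhere. The default space $F$ lists the functions of finite support and is admissible for all data.

Given data $d$ from $f\in C$, define $u$ as before and inspect $i=0,1,\dots$ in turn.

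- If $|u_i|>|u|$, stop and output $F$.
- Otherwise, if $u_i$ is not a prefix of $u$, then $H_i$ contradicts $d$. Continue.
- Otherwise $u_i$ is a prefix of $f$, so $H_i$ is total. If it fits $d$, stop and output $H$. If not, continue.

The procedure terminates with an admissible space. There is an $r$ with $H_r=f$, and the output is $H$ whenever $|u|\ge\max_{i\le r}|u_i|$. ∎

The next proof uses the familiar fact that excluding one of two values determines the other, together with locking sequences [BB 1975].

**Proposition 5.** *Every binary class in $CONS$ belongs to $NUM^0_{part}$. Every binary class in $CONS^{arb}$ belongs to $TOTAL$.*

*Proof.* Let $\mathcal L$ be a consistent learner for the binary class $C$. For nonempty data $d$, compute $g_d(x)$ as follows. Search in parallel for a bit $b$ such that $e=\mathcal L(d\circ(x,b))$ is defined and $\varphi_e(x){\downarrow}=b$. Return $b$ if $e=\mathcal L(d)$, and $1-b$ otherwise.

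If $d\circ(x,f(x))$ begins a permitted presentation of $f\in C$, then $g_d(x)$ is defined. Suppose in addition that $\mathcal L(d)=\mathcal L(d\circ(x,f(x)))$ is a program for $f$. If the search finds $b=f(x)$, then $e=\mathcal L(d)$. If it finds the other bit, then $\varphi_e(x)\ne f(x)$, so $e\ne\mathcal L(d)$. In both cases $g_d(x)=f(x)$.

For the standard ordering, $\pi(u)=g_u(|u|)$ with $\pi(\varepsilon)=0$ is therefore a predictor for $C$. Proposition 3 gives the first claim.

For arbitrary orderings, $g_d$ is total for all nonempty data $d$ from any $f\in C$. There are such data $d$ for which $\mathcal L$ is constant on all extensions by data from $f$. Otherwise we could alternately force a new output and append the next value of $f$, obtaining a presentation on which $\mathcal L$ diverges. For this $d$, the program $\mathcal L(d)$ is correct, and so $g_d=f$.

On input $u$, consider the nonempty data $d$ from $u$ with code below $|u|$. For the first one such that $g_d$ fits $u$, output a program for $g_d$ computed from $d$. If there is none, output a program for the zero function. On $f\in C$, all these hypotheses are total, and they converge to a program for $f$. ∎

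## 5 Benchmarking

### 5.1 Benchmark Classes

Throughout this section, $k\ge1$ is finite. Six kinds of benchmarks are needed. Each lower bound in the table says what every successful generator must do on some presentation.

| Class | Values | Belongs to | Lower bound |
|---|---|---|---|
| $C_{pred}$ | 0, 1 | $NUM^{0,0}_{part}$ | no generator succeeds on arbitrary orderings |
| $C^k_{var}$ | 0, 1 | $NUM^k$ | $k$ new spaces on arbitrary orderings, under any finite bound on changes |
| $C_{chain}$ | 0, 1 | $NUM^{0,0}_{Xpart}$ | unboundedly many new spaces, if all members are total |
| $C^k_{ind}$ | 0, 1 | $NUM^{1,k}_{Xpart}$ | $k$ changes on arbitrary orderings |
| $C^k_{stop}$ | 0, 1, 2 | $NUM^{1,k}_{Xpart}$ | $k$ changes on the standard ordering |
| $C^k_{hole}$ | 0, 1, 2 | $NUM^{k,k}_{Xpart}$ | $k$ new spaces on the standard ordering |

**The class $C_{pred}$.** A predictor reads a binary string from left to right, starting in *header mode*. In this mode it reads one arbitrary bit and then a block $1^e0$, always predicting $0$. Afterwards it predicts $\varphi_e(x)$ at each position $x$, up to and including its first wrong prediction. Then it returns to header mode. $C_{pred}$ consists of the binary recursive functions on which this predictor is always defined and errs only finitely often.

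**The classes $C^k_{var}$.** An even point $2\langle e,i\rangle$ with value $1$ is an *indicator naming* $e$. A binary function belongs to $C^k_{var}$ if it meets two conditions.

- It has at most $k$ indicators, and all of them name programs of total binary functions.
- At almost all odd points it agrees with the function named by its rightmost indicator, or with the zero function if it has no indicator.

**Three classes built from columns.** For a string $u$ and a number $e$, put

$$K_{u,e}=\{\langle u,e,i\rangle\mid i\in\mathbb N\}\cap[\,|u|,\infty),\qquad K_u=\bigcup_e K_{u,e}.$$

The sets $K_{u,e}$ are infinite, pairwise disjoint and uniformly decidable. The *depth* of a string $v$ is the number of strings $u$ such that $v$ has a nonzero value in $K_u$. We modify $u0^\infty$ in two ways.

- $g_{u,e}$ equals $\varphi_e$ on $K_{u,e}$ and $u0^\infty$ elsewhere.
- $h_{u,e}$ equals $\varphi_e$ on $K_{u,0}$, has value $1$ at $a_{u,e}=\min K_{u,e+1}$, and equals $u0^\infty$ elsewhere.

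Each of the following classes has its own inductively defined set of *legal* strings, starting with $\varepsilon$.

- $C_{chain}$: If $u$ is legal and $g_{u,e}$ is total and binary, then $g_{u,e}$ belongs to the class, and its prefixes extending $u$ are legal.
- $C^k_{ind}$: If $u$ is legal of depth below $k$ and $h_{u,e}$ is total and binary, then $h_{u,e}$ belongs to the class, and its prefixes of length greater than $a_{u,e}$ are legal.
- $C^k_{stop}$: For every legal $u$, the function $u0^\infty$ belongs to the class. Now let $u$ be legal of depth below $k$. If $\varphi_e$ is defined with values in $\{1,2\}$ on all of $K_{u,e}$, then $g_{u,e}$ belongs to the class. If $z\in K_{u,e}$ is not the least point of this set, and $\varphi_e$ is defined with values in $\{1,2\}$ at its points below $z$, then $(g_{u,e}{\restriction}z)0$ is legal.

Every legal string is a prefix of a function in its class. In the last two classes, each step from one legal string to the next raises the depth by one.

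**The classes $C^k_{hole}$.** For $1\le r\le k$, put $D_{e,r}=\{\langle e,r,i\rangle\mid i\in\mathbb N\}$, and let $D_e$ be the union of these $k$ sets. For $0\le j\le k$, a *$j$-stack for $e$* is a set consisting of one point from each of $D_{e,1},\dots,D_{e,j}$.

Call $e$ *proper* if, for some stack $Z$ for $e$, the function $\varphi_e$ is $0$ outside $D_e$, undefined on $Z$, and defined with values in $\{1,2\}$ on $D_e\setminus Z$. The points of $Z$ are the *holes*. Let $f_e$ be $\varphi_e$ with the holes filled by $0$. Then $C^k_{hole}=\{f_e\mid e\text{ is proper}\}$.

### 5.2 Two Tools

The first tool serves for lower bounds on arbitrary orderings.

**Lemma 6.** *Let $A$ be infinite and decidable. For $l=0,\dots,j$, let the space $H^l$ be admissible for every extension of the data $d_l$ by binary observations at new points of $A$. Then there is a binary recursive $g$ such that, for every $l$, each member of $H^l$ that does not contradict $d_l$ contradicts $g$ at infinitely many points of $A$.*

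*Proof.* Suppose that $H^l_i$ does not contradict $d_l$ and is undefined at infinitely many points of $A$. Choose distinct such points $x_0,\dots,x_i$ not occurring in $d_l$. For $r\le i$, choose a bit $b_r$ that is not the value of $H^l_r$ at $x_r$, and extend $d_l$ by all $(x_r,b_r)$. None of $H^l_0,\dots,H^l_i$ fits the extension, and $H^l_i$ does not contradict it. This violates admissibility. So every member of $H^l$ contradicts $d_l$ or is defined almost everywhere on $A$.

Build $g$ by finite extensions, treating every pair $(l,i)$ infinitely often. Search in parallel for a contradiction between $H^l_i$ and $d_l$, and for a point $x\in A$ beyond the current prefix at which $H^l_i$ converges. One search succeeds. In the first case, append $0$. In the second, extend the prefix by bits so that $g(x)\ne H^l_i(x)$. ∎

The second tool serves for upper bounds. Take an effectively given family of functions $g_{u,e}$ or $h_{u,e}$, and call $u$ the *base* of such a function. The *guarded list* of the family interleaves it with all functions of finite support and places $u0^\infty$ immediately before each function with base $u$.

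**Lemma 7.** *A guarded list is admissible for $d$, provided that no listed function with base $u$ stalls on $d$ whenever $d$ has a nonzero value in $K_u$.*

*Proof.* Some function of finite support fits $d$, so there is a first member that does not contradict $d$. If it stalls, then it has a base $u$ such that all values of $d$ in $K_u$ are zero. Outside $K_u$ it equals $u0^\infty$. Hence the earlier member $u0^\infty$ fits $d$, which is impossible. ∎

### 5.3 Benchmarking Carried Out

#### The Importance of Ordering

*Proof of Theorem 1.* By definition $C_{pred}\in NV'$, so $C_{pred}\in NUM^0_{part}\subseteq CONS$. Thus (3) implies (1).

Assume (2). After the last jump, the maximum of the presented arguments grows by at most one at a time. The finitely many earlier gaps are eventually filled. So $\{x_0,\dots,x_n\}$ is an initial segment of $\mathbb N$ for almost all $n$. Given a $CONS$ learner, apply it to the sorted data whenever the arguments form an initial segment. Otherwise output a program for a function of finite support that fits the data. This proves (3).

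Finally, assume that $X$ has infinitely many jumps and that $\mathcal L$ learns $C_{pred}$ consistently on $X$. Call $x_n$ a *jump point* if $n$ is a jump. The set of jump points is decidable. If $y$ is a jump point, then $y-1$ is not, because it is first presented after $y$.

For each $e$, define a partial recursive $p_e$ with prefix $01^e0$. At $y\ge e+2$ its value is $0$, unless $y\ge e+3$ is a jump point, say $y=x_n$ with $n$ a jump. In that case let $d$ be the data of $p_e$ at $x_0,\dots,x_{n-1}$, and let $p_e(y)$ be the least bit $b$ with

$$\mathcal L(d\circ(y,b))\ne\mathcal L(d).$$

By the recursion theorem, fix $e$ with $\varphi_e=p_e$.

We show by induction that $p_e$ is total. Suppose it is defined below a jump point $y\ge e+3$. Let $z$ be a program for the zero function. For each bit $b$, consider

$$f_b=(p_e{\restriction}(y-1))\;1\;b\;1^z\,0^\infty .$$

On $f_b$, the predictor reads the header $01^e0$ and then follows $\varphi_e$ correctly below $y-1$. At $y-1$ it wrongly predicts $p_e(y-1)=0$. It next reads the header $b1^z0$ and is correct from then on. So $f_0,f_1\in C_{pred}$.

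All arguments in $d$ are below $y-1$, so $d\circ(y,b)$ begins the presentation of $f_b$ on $X$. Hence $\mathcal L$ is defined on $d$ and on both extensions. By consistency, its outputs on the two extensions differ. One of them differs from $\mathcal L(d)$, and $p_e(y)$ is defined.

Thus $p_e$ is total and belongs to $C_{pred}$. But $\mathcal L$ changes its output infinitely often on it. This contradiction shows that (1) implies (2). ∎

#### Spaces That Cannot Be Saved When Changes Are Bounded

*Proof of $C^k_{var}\in NUM^k$.* Start with the functions of finite support. After an indicator naming $e$, list all finite variants of the function that is $\varphi_e$ at odd points and $0$ at even points. ∎

*Proof of the lower bound.* Let $\gamma$ succeed on all presentations of functions in $C^k_{var}$ with at most $m$ changes, where $m$ is finite. Call an extension of data *quiet* if it adds only binary observations at new points and adds no indicator.

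Any binary data with at most $k$ indicators, all naming total binary functions, come from a function in the class. Such data have a quiet extension that is *stable*, meaning that $\gamma$ is constant on all its quiet extensions. Otherwise we could force $m+1$ changes.

We construct stable data $d_0,\dots,d_k$, each extending the previous one, such that $d_j$ has $j$ indicators and the spaces $\gamma(d_j)$ are distinct. Let $d_0$ be a stable quiet extension of $\varepsilon$.

Given $d_0,\dots,d_j$ with $j<k$, apply Lemma 6 to these data, their spaces, and the set of odd numbers. Let $e$ be a program for the resulting function. Append an indicator naming $e$ to the right of all points of $d_j$, and extend quietly to stable data $d_{j+1}$.

Choose $f\in C^k_{var}$ that fits $d_{j+1}$ and has no further indicators. By stability, $f$ is a member of $\gamma(d_{j+1})$. It fits $d_0,\dots,d_j$ and agrees with $\varphi_e$ at almost all odd points. Hence it is a member of none of $\gamma(d_0),\dots,\gamma(d_j)$.

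So $k+1$ distinct spaces occur along $d_k$, and at least $k$ of them are new. ∎

#### One Partial Space against Many Total Spaces

*Proof of $C_{chain}\in NUM^{0,0}_{Xpart}$.* Use the guarded list of all $g_{u,e}$. By induction on legal strings, if a function of the class has a nonzero value in $K_{u,e}$, then $g_{u,e}$ is total. Every $g_{u,e'}$ with $e'\ne e$ contradicts that observation. So Lemma 7 applies to all data from the class. ∎

*Proof of the lower bound.* Let $\gamma$ succeed on the standard ordering using spaces with total members, and let $u$ be legal. Merge the spaces produced on prefixes of $u$ into one effective list $t_0,t_1,\dots$ of total functions. By the recursion theorem, there is an $e$ such that, for every $i$, the value of $\varphi_e$ at the $i$-th point of $K_{u,e}$ is a bit different from the value of $t_i$.

Then $g_{u,e}$ belongs to $C_{chain}$ and is not in the list. So $\gamma$ produces a further space on a longer prefix of $g_{u,e}$, and this prefix is legal. Iteration exceeds every finite bound. ∎

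#### Two Spaces and Many Changes

The two membership proofs share a frame. A function $f$ in $C^k_{ind}$ or $C^k_{stop}$ has its nonzero values in sets $K_{u_0},\dots,K_{u_{n-1}}$ with $n\le k$. Here $u_j$ is a prefix of $f$ of depth $j$, and the nonzero values in $K_{u_j}$ lie to the left of those in $K_{u_{j+1}}$.

We define two guarded lists $G^0,G^1$ and a computable level $c(d)$. The generator outputs $G^{c(d)\bmod 2}$. If all values in $d$ are zero, put $c(d)=0$, and Lemma 7 gives admissibility.

Otherwise, let the rightmost nonzero observation lie in $K_u$, where $u=u_j$. Both $u$ and $j$ can be computed from that observation. It contradicts all functions with a base $u_i$, $i<j$. By Lemma 7, only functions with base $u$ remain to be checked.

In both cases below, $c(d)$ is $j$ or $j+1$, and it never decreases as data are added. Hence there are at most $k$ changes.

*Proof of $C^k_{ind}\in NUM^{1,k}_{Xpart}$.* Let $G^b$ be the guarded list of all $h_{v,e}$ with $\mathrm{depth}(v)+1\equiv b\pmod 2$. Put $c(d)=j+1$ if $d$ contains $(a_{u,e},1)$ for some $e$, and $c(d)=j$ otherwise.

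In the first case, $h_{u,e}$ is total and all other $h_{u,e'}$ contradict $d$. In the second case, the chosen list has no function with base $u$. A target $h_{u,e}$ eventually falls under the first case, so it is a member of the final space. ∎

*Proof of $C^k_{stop}\in NUM^{1,k}_{Xpart}$.* Let $G^b$ be the guarded list of all $g_{v,e}$ with $\mathrm{depth}(v)\equiv b\pmod 2$. The nonzero values of $f$ in $K_u$ lie in a single set $K_{u,e}$. Put $c(d)=j+1$ if $d$ has a zero in this set, and $c(d)=j$ otherwise.

In the first case, the chosen list has no function with base $u$. In the second case, $g_{u,e}$ is defined at all points of $d$, and all other $g_{u,e'}$ contradict $d$. A target of finite support is in both lists. Any other target $g_{u,e}$ eventually stays in the second case, so it is a member of the final space. ∎

*Proof of the lower bound for $C^k_{ind}$.* Let $\gamma$ succeed on all orderings. Let $u$ be legal of depth $j<k$, and let $d$ be data from $u$. We claim that $\gamma$ leaves $H=\gamma(d)$ on some extension of $d$ by data from a total binary $h_{u,e}$.

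Otherwise $H$ contains all these functions. It is also admissible for every extension of $d$ by binary observations at new points of $K_{u,0}$. Lemma 6 then supplies a total binary $\varphi_e$ such that $h_{u,e}$ is not in $H$, a contradiction.

The extended data lie within a legal string of depth $j+1$. Starting from $u=d=\varepsilon$, we can apply the claim $k$ times. ∎

*Proof of the lower bound for $C^k_{stop}$.* Let $\gamma$ succeed on the standard ordering. Let $u$ be legal of depth $j<k$, and put $H=\gamma(u)$. The recursion theorem gives a program $e$ with the following behaviour, where $z_0<z_1<\dots$ enumerates $K_{u,e}$.

Put $\varphi_e(z_0)=1$. For $n\ge1$, compute $w_n=g_{u,e}{\restriction}z_n$, search for the member of $H$ selected for $w_n$, and evaluate it at $z_n$. Let $\varphi_e(z_n)$ be a different value from $\{1,2\}$. Whenever $w_n$ is defined, $w_n0$ is legal of depth $j+1$.

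Suppose that $\gamma$ makes no change between $u$ and any of these strings $w_n0$. Then Lemma 2 shows inductively that all $\varphi_e(z_n)$ are defined. So $g_{u,e}$ belongs to the class and has final space $H$. But the selected member is wrong infinitely often, contrary to Lemma 1.

Thus a change occurs between $u$ and some legal string of depth $j+1$. Starting from $\varepsilon$, we obtain $k$ changes. ∎

#### Spaces That Cannot Be Saved Even with Unbounded Changes

*Proof of $C^k_{hole}\in NUM^{k,k}_{Xpart}$.* For a stack $Z$ for $e$, let $\psi_{e,Z}$ be $0$ on $Z$ and outside $D_e$. At any other point $x$, run $\varphi_e(x)$ and all $\varphi_e(z)$, $z\in Z$, in parallel. Return $\varphi_e(x)$ if this computation halts first, and $1$ if another one halts first. For $0\le j\le k$, let $G^j$ list the zero function and then all $\psi_{e,Z}$ for which $Z$ is a $j$-stack.

While all observed values are zero, output $G^0$. A nonzero observation from $f_e$ reveals $e$. From then on, output $G^j$, where $j$ is the largest $r$ such that a zero has been observed in $D_{e,r}$, or $j=0$ if there is none.

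The zero function and the members for other programs contradict the nonzero observation. If $\varphi_e$ converges somewhere on $Z$, then $\psi_{e,Z}$ is total. The only remaining member of $G^j$ is the one for which $Z$ consists of the holes in $D_{e,1},\dots,D_{e,j}$, and it fits the data. So $G^j$ is admissible.

The number $j$ never decreases and eventually equals the number of holes. At that point the member just described is $f_e$. ∎

The lower bound for $C^k_{hole}$ is a priority construction, given in Appendix A.

#### Completing the Classification

*Proof of Theorem 2.* Enlarging a bound preserves learnability, and so does restricting attention to the standard ordering. With Propositions 3 and 4, this gives all the asserted inclusions for $q\ge3$ except $NUM^{0,0}_{Xpart}\subseteq NUM^*$.

For that inclusion, let one space succeed on all orderings. For data $d$ from a target $f$, Lemma 2 applies to $d\circ(x,f(x))$ for every $x$. So every selected member is total, and the class is in $TOTAL$ by Lemma 1. Propositions 4 and 5 give the additional inclusions for $q=2$.

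For necessity, consider first any $q\ge2$.

- By Theorem 1, $C_{pred}\notin CONS^{arb}$. This proves the entries "never".
- If $k>s'$ and $m'$ is finite, then $C^{s'+1}_{var}\in NUM^k\setminus NUM^{s',m'}_{Xpart}$.
- If $k>l$, then $C^{l+1}_{var}\in NUM^k\setminus NUM^l$, because $NUM^l\subseteq NUM^{l,l}_{Xpart}$.
- If $l$ is finite, then $C_{chain}\in NUM^{s,m}_{Xpart}\setminus NUM^l$.

For $q=2$, it remains to refute $NUM^{s,m}_{Xpart}\subseteq NUM^{s',m'}_{Xpart}$ when $m'$ is finite and $s>s'$ or $m>m'$. In the first case use $C^{s'+1}_{var}$ together with Proposition 4. In the second case use $C^{m'+1}_{ind}$.

For $q\ge3$, use $C^{s'+1}_{hole}$ if $s>s'$, and $C^{m'+1}_{stop}$ if $m>m'$. The chosen class lies in $NUM^{s,m}_{Xpart}\setminus NUM^{s',m'}_{part}$. This settles all three entries "$s\le s'$ and $m\le m'$". Finally, if $m\ge1$, then $C^1_{stop}$ lies in $NUM^{s,m}_{Xpart}$ but not in $NUM^0_{part}$, which includes $NUM^*$. ∎

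*Remark on counting over the whole class.* If spaces are counted over all targets together, then $NUM^k=NUM$ for finite $k$, since finitely many lists of total functions can be merged. The relations stated in section 2 remain valid under this reading. The generators for $TOTAL$, $NV'$, $C_{chain}$ and $C^k_{hole}$ use fixed spaces that do not depend on the target, and the lower bounds apply all the more.

## 6 Summary & Conclusions

### 6.1 Theory

The closest earlier work is [JDA 2018]. It introduces the generalized concepts, and it asserts their infinite hierarchies and relations such as the incomparability of $NUM^2_{Xpart}$ and $NUM^1_{part}$. The hierarchy $NUM^k$ is due to [AJ 2018]. Theorem 2 contains these statements as special cases. It adds the exact conditions for all pairs of families, the separate accounting of spaces and changes, and the dependence on the range of values.

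Theorem 1 sharpens both the separation in [JDA 2018] and the classical result $CONS^{arb}\subset CONS$ [JB 1981]. Its proof keeps the idea from [JDA 2018] of hiding a restart at a point that has not yet been presented. The use of indicators also comes from that report. The movable holes in Appendix A follow the technique behind the anomaly and team hierarchies of [CS 1983] and [Smi 1982].

Enumerative descriptions of learning are also studied in [Wie 1991], [WZ 1995] and [Köt 2014]. There the learner may use a separate procedure to test or discard hypotheses. Here a hypothesis is discarded only when it computes a wrong value. The classes $C^k_{hole}$ show that, under this restriction, no fixed number of spaces covers consistent learning once three values are available.

### 6.2 Practice

The classification says when a designer who relies on plain enumeration needs a generator. For binary targets observed in their natural order, one suitable space covers every consistently solvable problem. On arbitrary orderings, two spaces cover every consistently solvable binary problem, provided that the number of changes need not be bounded in advance. With three or more values, every additional space and every additional change within a budget adds learning power. These statements concern learnability only and make no claim about running time.

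## Appendix A: The Lower Bound for $C^k_{hole}$

Suppose that $\gamma$ succeeds on $C^k_{hole}$ on the standard ordering with at most $k-1$ new spaces. Including the default, it uses at most $k$ spaces on each function. Uniformly in $e$, we construct a partial recursive function $p$. By the recursion theorem, we then fix $e$ with $\varphi_e=p$.

**The construction.** Initially $p$ is $0$ outside $D_e$ and undefined on $D_e$. There is a *requirement* $(\ell,i)$ for every pair of numbers. The requirements are ordered effectively in type $\omega$, with $(\ell,i)$ before $(\ell,i+1)$. A requirement may own one *marker*, which is a point not yet in the domain of $p$.

At stage $t$, let $f^t$ be the current $p$ completed by zeros. Computations are cut off after $t$ steps, and members of spaces are inspected only at arguments up to $t$.

- A number $\ell\le t$ is *live* if $\gamma$ converges on $f^t{\restriction}0,\dots,f^t{\restriction}\ell$, takes at most $k$ values there, and its last value has not occurred earlier. In this case $(\ell,i)$ *watches* the $i$-th member of $\gamma(f^t{\restriction}\ell)$.
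- A requirement is *settled* if its watched function is seen to contradict $f^t$ at a point in the domain of $p$ or at the marker of an earlier requirement.
- The requirement $(\ell,i)$ is *due* if $\ell$ is live and $i$ is least such that $(\ell,i)$ is not settled.

At most $k$ numbers are live, so at most $k$ requirements are due. A requirement *needs attention* in each of three cases.

- **(a)** It has a marker and is not due.
- **(b)** It is due and has no marker.
- **(c)** It is due and has a marker, and its watched function is seen to converge at a point $x$ that is neither in the domain of $p$ nor the marker of an earlier requirement.

Among the first $t$ requirements, the earliest one that needs attention, if any, receives it. Remove its marker and the markers of all later requirements.

In case (b), suppose that $r$ markers remain. Their owners are all due, since they do not need attention. Hence $r<k$. Give the requirement a marker in $D_{e,r+1}$ that exceeds $t$ and is not in the domain of $p$.

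In case (c), define $p(x)\in\{1,2\}$ to differ from the value of the watched function.

At the end of every stage $t$, put $p(x)=1$ at all unmarked $x\le t$ where $p$ is still undefined.

**The program $e$ is proper.** At all times, the $r$-th marker in the order of requirements lies in $D_{e,r}$. A point $x$ that never enters the domain of $p$ must be marked at the end of every stage $t\ge x$. Since markers placed at stage $t$ exceed $t$, it carries a permanent marker. Conversely, a permanent marker never enters the domain of $p$.

Removing a marker removes all later ones. So the permanent markers form a stack, and $f_e\in C^k_{hole}$.

**Every requirement stabilizes.** Each value $f^t(x)$ changes at most once, and $f^t$ converges pointwise to $f_e$. Since $\gamma$ is defined on all prefixes of $f_e$, the liveness of each $\ell$ and the function watched by each requirement eventually stop changing.

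We show by induction that each requirement is eventually always settled or always unsettled, and eventually never needs attention. Wait until this holds for all earlier requirements, and until its own liveness and watched function are fixed. The markers of earlier requirements are now permanent. If the requirement is settled at any later stage, it therefore remains settled, and its watched function contradicts $f_e$. So its being settled stabilizes, and hence so does its being due.

If it is eventually not due, it receives attention at most once more, under (a). If it is eventually due, case (c) can no longer occur, because that would settle it. It then receives attention at most once more, under (b). This completes the induction.

**The contradiction.** Let $H$ be the final space on $f_e$, and let $\ell$ be least with $\gamma(f_e{\restriction}\ell)=H$. Since $\gamma$ uses at most $k$ spaces on $f_e$, the number $\ell$ is eventually live. Since $f_e$ is a member of $H$, there is a least $i$ such that $(\ell,i)$ is not eventually settled. All of $H_0,\dots,H_{i-1}$ contradict $f_e$.

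The requirement $(\ell,i)$ is eventually due and no longer needs attention. It therefore owns a permanent marker $z$. Because (c) does not apply, $H_i$ is undefined at every hole that is not the marker of an earlier requirement, and in particular at $z$. Because the requirement is unsettled, $H_i$ contradicts $f_e$ at no other point either.

Thus $H_i$ is the first member of $H$ that does not contradict $f_e$, and it is not total. This contradicts Lemma 1. Hence every successful generator produces at least $k$ new spaces on some function of $C^k_{hole}$. ∎
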